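\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theo]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\IF}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bor}{\widehat\beta_{or}}
\newcommand{\bbar}{\overline\beta}
\newcommand{\hb}{\widehat b}

\title{Distributed Quantile Regression Processes:\\ A Short Proof of the Oracle Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $N$ observations are spread over $S$ machines, a quantile regression process can be estimated by averaging local fits on a grid of levels and projecting the averages onto splines. The main theorem of Volgushev, Chao and Cheng bounds the distance between these estimators and the fit to the whole sample. We give a short and elementary proof. It rests on two exact facts: a fit with $m$ coefficients is determined by at most $m$ interpolated observations, and deleting any other observation leaves the sign of that observation's residual unchanged. These facts replace the stability analysis and the empirical process theory in the original argument. The proof also covers growing dimension and approximately linear models. In fixed dimension it removes a logarithmic factor, so that $S=o(N^{1/2})$ suffices for the oracle rule.
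\end{abstract}

\section{Introduction}\label{sec:intro}

A data set that is too large for one computer can be split into parts, each of which is analyzed separately. The cheapest way to combine the results is to average them. The mean squared error of this divide-and-conquer method was studied for smooth losses by \citet{ZDW13}. For inference one wants the \emph{oracle rule}: the average should have the same limit law as the estimator computed from all the data.

\citet{VCC19}, henceforth VCC, established this rule for quantile regression. Let $Q(x;\tau)$ be the $\tau$-quantile of $Y$ given $X=x$, modeled as $Z(x)^\top\beta(\tau)$ for a known transformation $Z(x)\in\R^m$. From i.i.d.\ observations $(X_i,Y_i)$, $i\le N$, the oracle estimator is
\begin{equation}\label{eq:or}
\bor(\tau):=\arg\min_{b\in\R^m}\sum_{i=1}^N\rho_\tau\{Y_i-Z(X_i)^\top b\},
\qquad \rho_\tau(y):=(\tau-\IF\{y\le0\})y .
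\end{equation}
The main theorem of VCC, their Theorem~3.1, compares $\bor$ with the average of $S$ fits to sub-samples of size $n=N/S$, and with a spline projection of these averages. VCC deduce it from their Theorem~A.1, in which $m$ may grow. We prove both results.

The difficulty is that averaging does not reduce bias. The remainder in the Bahadur representation of a local fit has size about $n^{-3/4}$, and one must show that its mean is only about $n^{-1}$. VCC do so by proving that the deletion of one observation moves the fit by $O(n^{-1}\log n)$. They compare two Bahadur expansions term by term, using entropy bounds, Talagrand's inequality, peeling and a fixed-point inequality, and they build on the theory of \citet{CVC17}.

Our starting point is that the size of this move is irrelevant. The score of an observation depends on the fit only through the sign of its residual. By convexity, deleting the observation cannot change that sign unless the observation was interpolated, and at most $m$ observations are interpolated. If $\|Z\|\le\xi$, it follows in a few lines that the fit $\hb$ to $n$ observations satisfies
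\begin{equation}\label{eq:key}
\big\|\E\big[Z(X)\big(\IF\{Y\le Z(X)^\top\hb\}-\tau\big)\big]\big\|\le\frac{m\xi}{n+1},
\end{equation}
where $(X,Y)$ is a new observation. The interpolated observations also determine $\hb$. Conditioning on them and applying Bernstein's inequality gives the rate of convergence and the Bahadur representation in one step. The only concentration results we use are Bernstein's inequality and the bounded differences inequality. No result on quantile regression is assumed.

Several ingredients are borrowed. Interpolation by regression quantiles goes back to \citet{KB78}. The sign property is a primal form of the relation between leave-one-out residuals and dual variables in Proposition~3.1 of \citet{GCC25b}. Counting interpolated points to bound a coverage error such as \eqref{eq:key} is an idea from conformal prediction \citep{GCC25a}. The union bound over determining subsets is the sample compression argument of \citet{LW86}; see \citet{AHKS18} for compression in $\ell_1$ regression. From VCC we keep the use of leave-one-out fits and the plan of truncating and then averaging the local remainders. Our contribution is to show that these elementary facts suffice for the whole theorem.

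Among later works, \citet{GGV20} adapt the approach of VCC to panel data, and \citet{FGW20} derive a bias formula of order $n^{-1}$ at a single level from a higher-order expansion. \citet{CW26} and \citet{AHW26} find the bias of fixed-effects quantile regression through order statistics and the beta distribution. \citet{CLZ19} and \citet{TBZ22} relax the restriction on $S$ by using other estimators with several rounds of communication.

Section~\ref{sec:proc} defines the estimators and Section~\ref{sec:theo} states the results. Appendix~\ref{sec:abr} contains the core of the argument, and Appendix~\ref{sec:proofs} completes the proofs. We do not revisit VCC's lower bounds, their refinements for locally supported bases, or their inference procedures.

\bigskip
\noindent\textbf{Notation.}
We write $\Xc$ for the support of $X$, $Z=Z(X)$ and $Z_i=Z(X_i)$. The levels range over $\Tc=[\tau_L,\tau_U]\subset(0,1)$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. For $g:\Tc\to\R$, put $\|g\|_\infty=\sup_{\Tc}|g|$ and $\omega(g,h)=\sup_{|\tau-\tau'|\le h}|g(\tau)-g(\tau')|$. Constants $C$ depend only on $M,\bar f,\overline{f'},f_{\min}$ from Section~\ref{sec:theo} and on the spline degree. We write $a\lesssim b$ for $a\le Cb$, and $a\gg b$ for $a/b\to\infty$. Throughout, $N$ exceeds a threshold that does not depend on $\tau$.

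\section{The two-step procedure}\label{sec:proc}

The estimators of VCC are constructed as follows.
\begin{enumerate}
\item \emph{Divide and conquer.} Split the data into $S$ sub-samples of size $n=N/S$. Let $\widehat\beta^s(\tau)$ solve \eqref{eq:or} on the $s$-th sub-sample, and put $\bbar(\tau):=S^{-1}\sum_{s=1}^S\widehat\beta^s(\tau)$. Compute this average on the grid $\Tc_K$ of levels $\tau_k=\tau_L+k(\tau_U-\tau_L)/K$, $k=1,\dots,K$.
\item \emph{Quantile projection.} Consider splines of a fixed degree $r\ge1$ on $\Tc$ with $G$ equidistant knots, including the two endpoints. Let $\Pi_Kg$ be the least squares spline fit to the points $(\tau_k,g(\tau_k))$, $k\le K$. Put $\widehat\beta:=\Pi_K\bbar$, coordinate by coordinate.
\end{enumerate}
When \eqref{eq:or} has several solutions we take, as VCC do, the one of smallest norm. Remark~\ref{rem:select} shows that any other measurable choice gives the same results.

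\section{Theoretical analysis}\label{sec:theo}

We work under the assumptions of VCC. The law of $(X,Y)$ may change with $N$, while the positive constants $M,\bar f,\overline{f'},f_{\min}$ stay fixed.
\begin{itemize}
\item[(A1)] $\|Z(x)\|\le\xi$ on $\Xc$, and the eigenvalues of $\E[ZZ^\top]$ lie in $[1/M,M]$.
\item[(A2)] The conditional distribution function $F(y|x)$ has derivatives $f(y|x)$ and $f'(y|x)$ in $y$, with $f\le\bar f$ and $|f'|\le\overline{f'}$ on $\R\times\Xc$.
\item[(A3)] $f(Q(x;\tau)|x)\ge f_{\min}$ for all $x\in\Xc$ and $\tau\in\Tc$.
\end{itemize}

\subsection{Fixed dimensional linear models}

Suppose first that $m$ and $\xi$ are fixed and that
\begin{equation}\label{eq:lin}
Q(x;\tau)=Z(x)^\top\beta(\tau),\qquad x\in\Xc,\ \tau\in\Tc .
\end{equation}

\begin{theo}\label{th:lin}
Assume \eqref{eq:lin}, (A1)--(A3), $K\le N^2$ and $S=o(N/\log N)$. Then
\begin{equation}\label{eq:lin1}
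\max_{\tau\in\Tc_K}\|\bbar(\tau)-\bor(\tau)\|=O_P\Big(\frac SN+\frac{S^{1/4}(\log N)^{5/4}}{N^{3/4}}\Big),
\end{equation}
and here $\Tc_K$ may be any set of at most $N^2$ levels in $\Tc$. For the grid of Section~\ref{sec:proc} with $K\gg G\gg1$, and for any $x_0\in\Xc$,
\begin{equation}\label{eq:lin2}
\|Z(x_0)^\top(\widehat\beta-\bor)\|_\infty\le O_P\Big(\frac SN\Big)+o_P(N^{-1/2})+\|\Pi_KQ(x_0;\cdot)-Q(x_0;\cdot)\|_\infty .
\end{equation}
\end{theo}

This contains both parts of Theorem~3.1 of VCC. Their bounds have $S\log N/N$ in place of $S/N$, the exponent $7/4$ in place of $5/4$, and one further term each. The saved logarithm has the following immediate consequence.

\begin{cor}[Oracle rule]\label{cor:or}
Assume \eqref{eq:lin}, (A1)--(A3) and $S=o(N^{1/2})$. Then $\bbar(\tau)-\bor(\tau)=o_P(N^{-1/2})$ for each $\tau\in\Tc$. If also $N^2\ge K\gg G\gg1$ and the last term of \eqref{eq:lin2} is $o(N^{-1/2})$, then $\|Z(x_0)^\top(\widehat\beta-\bor)\|_\infty=o_P(N^{-1/2})$.
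\end{cor}

Thus the limit laws of $\bor$ pass to $\bbar$ and $\widehat\beta$. Corollaries~3.3 and~3.4 of VCC give $S=o(N^{1/2}/\log N)$ as a sufficient condition and $S=o(N^{1/2})$ as a necessary one. Corollary~\ref{cor:or} matches the necessary condition.

\subsection{Approximate linear models of growing dimension}

Now let $m$ and $\xi$ depend on $N$, and drop \eqref{eq:lin}. Following VCC, measure the approximation error by
\begin{gather*}
\gamma(\tau):=\arg\min_{b\in\R^m}\E\big[\{Z^\top b-Q(X;\tau)\}^2f(Q(X;\tau)|X)\big],\\
c_m:=\sup_{x\in\Xc,\,\tau\in\Tc}|Z(x)^\top\gamma(\tau)-Q(x;\tau)| .
\end{gather*}
Define
\begin{equation}\label{eq:RN}
R_N:=\frac{m\xi}{n}\Big(1+\frac{m\xi^2(\log n)^2}{n}\Big)+\frac1{N^{1/2}}\Big(\frac{m^3\xi^2(\log N)^5}{n}\Big)^{1/4}.
\end{equation}

\begin{theo}\label{th:gen}
Assume (A1)--(A3), $K\le N^2$ and
\begin{equation}\label{eq:growth}
m\xi^2\log N=o(n),\qquad \xi c_m=o(1).
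\end{equation}
Then
\begin{equation}\label{eq:gen1}
\max_{\tau\in\Tc_K}\|\bbar(\tau)-\bor(\tau)\|=O_P(R_N),
\end{equation}
again for any set of at most $N^2$ levels in $\Tc$. For the grid of Section~\ref{sec:proc}, suppose in addition that $K\gg G\gg1$, $m^3\xi^2(\log N)^3=o(N)$ and $\xi c_m^2=o(N^{-1/2})$. Then, with $x_0\in\Xc$, $z=Z(x_0)$ and $Q_0=Q(x_0;\cdot)$,
\begin{multline}\label{eq:gen2}
\|z^\top(\widehat\beta-\bor)\|_\infty\le C\|z\|\max_{\tau\in\Tc_K}\|\bbar(\tau)-\bor(\tau)\|+\|\Pi_KQ_0-Q_0\|_\infty\\
+C\|z^\top\gamma-Q_0\|_\infty+o_P(\|z\|N^{-1/2}).
\end{multline}
\end{theo}

The hypotheses are those of Theorem~A.1 of VCC, and \eqref{eq:gen1} implies their first bound. Indeed, the first term of $R_N$ is $o(m\xi^2\log N/n)$ and the second is at most $N^{-1/2}\{m^3\xi^2(\log N)^7/n\}^{1/4}$. Their bound includes these two quantities, along with terms in $c_m$ that are not needed here. Inequality \eqref{eq:gen2} is their second bound, except that we display the factors $C$. These come from the norm of $\Pi_K$ and arise in their proof as well.

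\appendix

\section{Aggregated Bahadur representation}\label{sec:abr}

In this appendix (A1)--(A3) and \eqref{eq:growth} are in force. Since $\xi^2\ge\E\|Z\|^2\ge m/M$, they imply $c_m\to0$ and $m/n\to0$. Define
\begin{gather*}
\psi_i(b,\tau):=Z_i(\IF\{Y_i\le Z_i^\top b\}-\tau),\qquad
\Psi_n(b,\tau):=\frac1n\sum_{i=1}^n\psi_i(b,\tau),\\
\mu(b,\tau):=\E\psi_1(b,\tau),\qquad J(b):=\E[ZZ^\top f(Z^\top b|X)].
\end{gather*}
The vectors $\psi_i$, $\Psi_n$ and $\mu$ have norm at most $\xi$, and $J(b)$ is the Jacobian of $\mu$ in $b$. We omit $\tau$ when it is fixed.

We use two standard inequalities, valid for all $\kappa>0$. First, consider at most $n$ independent centered vectors $W_i\in\R^m$ with $\|W_i\|\le L$ and $\E(u^\top W_i)^2\le v$ for all unit vectors $u$. Then
\begin{equation}\label{eq:bern}
P\Big(\Big\|\frac1n\sum_iW_i\Big\|>3\sqrt{\frac{v\kappa}n}+\frac{3L\kappa}n\Big)\le5^me^{-\kappa}.
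\end{equation}
This is Bernstein's inequality \citep[Theorem~2.10]{BLM13}, applied at each point of a $1/2$-net of the unit sphere with at most $5^m$ points. Second, for independent vectors $W_1,\dots,W_S$ of norm at most $L$,
\begin{equation}\label{eq:hoef}
P\Big(\Big\|\frac1S\sum_{s}(W_s-\E W_s)\Big\|>\frac{L(1+\sqrt{2\kappa})}{\sqrt S}\Big)\le e^{-\kappa}.
\end{equation}
This is the bounded differences inequality \citep{McD89}: the norm has mean at most $L/\sqrt S$, and changing one $W_s$ changes it by at most $2L/S$.

\subsection{The centering}

We center all estimators at the root of $\mu$. Under \eqref{eq:lin} this root is the true coefficient, so we keep the symbol $\beta(\tau)$.

\begin{lemma}\label{lem:pop}
For each $\tau\in\Tc$ there is a vector $\beta(\tau)$ with $\mu(\beta(\tau),\tau)=0$ and $\|\beta(\tau)-\gamma(\tau)\|\lesssim c_m^2$. The matrix $J_\tau:=J(\beta(\tau))$ satisfies $\|J_\tau^{-1}\|\lesssim1$, and for all $b\in\R^m$,
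\begin{align}
\min\{\|b-\beta(\tau)\|,1/\xi\}&\lesssim\|\mu(b,\tau)\|,\label{eq:ident}\\
\|\mu(b,\tau)-J_\tau(b-\beta(\tau))\|&\lesssim\xi\|b-\beta(\tau)\|^2.\label{eq:taylor}
\end{align}
\end{lemma}

\begin{proof}
Put $\eps=f_{\min}/(6\overline{f'})$ and $\lambda=f_{\min}/(2M)$. If $\|b-\gamma\|\le2\eps/\xi$, then $|Z^\top b-Q(X;\tau)|\le2\eps+c_m\le3\eps$, so $f(Z^\top b|X)\ge f_{\min}/2$ and the eigenvalues of $J(b)$ are at least $\lambda$. Everywhere else $J(b)$ is positive semidefinite. Integrating along a ray gives
\begin{equation}\label{eq:ray}
u^\top\{\mu(a+yu)-\mu(a)\}\ge\lambda\min\{y,\eps/\xi\}
\qquad(\|a-\gamma\|\le\eps/\xi,\ \|u\|=1,\ y\ge0).
\end{equation}
Expand $F(Z^\top\gamma|X)$ about $Q(X;\tau)$. The normal equations for $\gamma$ remove the linear term from $\mu(\gamma)$, so $|u^\top\mu(\gamma)|\le\overline{f'}c_m^2\,\E|u^\top Z|\lesssim c_m^2=o(1/\xi)$.

Now $\mu$ is the gradient of $b\mapsto\E[\rho_\tau(Y-Z^\top b)-\rho_\tau(Y)]$. By \eqref{eq:ray} with $a=\gamma$, this function has a positive outward derivative on the sphere $\|b-\gamma\|=\eps/\xi$. Its minimum over the enclosed ball is therefore attained at an interior point $\beta$, where $\mu(\beta)=0$ and $\|J(\beta)^{-1}\|\le1/\lambda$. Taking $a=\beta$ in \eqref{eq:ray} gives \eqref{eq:ident} and $\lambda\|\gamma-\beta\|\le\|\mu(\gamma)\|\lesssim c_m^2$. Finally, by Taylor's formula the left side of \eqref{eq:taylor} is at most $\overline{f'}\xi\,\E\{Z^\top(b-\beta)\}^2$.
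\end{proof}

\subsection{Results for one sub-sample}

Let $\hb(\tau)$ be the fit to observations $1,\dots,n$. For $I\subset\{1,\dots,n\}$, let $b_I$ be the solution of smallest norm of the equations $Z_i^\top b=Y_i$, $i\in I$, and put $b_I=0$ if there is no solution. Thus $b_I$ depends only on the observations in $I$.

\begin{lemma}\label{lem:exact}
\emph{(i)} Almost surely, for every $\tau\in\Tc$, we have $\|\Psi_n(\hb(\tau),\tau)\|\le m\xi/n$, and $\hb(\tau)=b_I$ for some $I$ with $|I|\le m$.

\emph{(ii)} For every $\tau\in\Tc$, $\|\E\mu(\hb(\tau),\tau)\|\le m\xi/(n+1)$.
\end{lemma}

\begin{proof}
(i) Given the covariates, any $m+1$ responses have a joint density, while the corresponding vectors of values $Z_i^\top b$, $b\in\R^m$, form a proper subspace of $\R^{m+1}$. Hence, almost surely, no $b$ interpolates more than $m$ observations. Let $I=\{i:Y_i=Z_i^\top\hb\}$. Since zero is a subgradient of the loss at $\hb$, there are $w_i\in[0,1]$ such that
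\begin{equation}\label{eq:kkt}
\sum_iZ_i(w_i-\tau)=0,\qquad w_i=\IF\{Y_i\le Z_i^\top\hb\}\quad\text{for }i\notin I .
\end{equation}
This sum differs from $n\Psi_n(\hb)$ in at most $m$ terms, and in each by at most $\xi$. That proves the first claim.

Let $H=\{b:Z_i^\top b=Y_i\text{ for all }i\in I\}$. On a neighborhood of $\hb$ in $H$ no residual changes sign. The loss is affine there and minimal at $\hb$, hence constant. So $\hb$, the minimizer of smallest norm, is a local minimum of the norm on $H$. By convexity it is the global minimum, that is, $\hb=b_I$.

(ii) Take $n+1$ observations. Let $\hb$, $I$ and $w_i$ now refer to the fit to all of them, and let $\hb^{-i}$ be the fit without observation $i$. We claim that
\begin{equation}\label{eq:sign}
\IF\{Y_i\le Z_i^\top\hb^{-i}\}=\IF\{Y_i\le Z_i^\top\hb\}\qquad\text{for }i\notin I .
\end{equation}
Otherwise some $b$ on the segment from $\hb$ to $\hb^{-i}$ satisfies $Y_i=Z_i^\top b$. The loss of observation $i$ is zero at $b$ and positive at $\hb$. The total loss of the other observations is convex and minimal at $\hb^{-i}$, so it is no larger at $b$ than at $\hb$. This contradicts the optimality of $\hb$.

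By \eqref{eq:kkt} and \eqref{eq:sign},
\[
\Big\|\sum_{i=1}^{n+1}\psi_i(\hb^{-i})\Big\|=\Big\|\sum_{i\in I}Z_i\big(\IF\{Y_i\le Z_i^\top\hb^{-i}\}-w_i\big)\Big\|\le m\xi .
\]
Observation $i$ is independent of $\hb^{-i}$, so $\E\psi_i(\hb^{-i})=\E\mu(\hb^{-i})$. Each $\hb^{-i}$ has the law of the fit to $n$ observations. Taking expectations proves (ii).
\end{proof}

\begin{lemma}\label{lem:bah}
Fix $\tau\in\Tc$ and $t\in[\log n,\log N]$. Put $\delta=(mt/n)^{1/2}$ and $U=\Psi_n(\beta(\tau),\tau)$. There is an event of probability at least $1-e^{-4t}$, determined by the $n$ observations, on which, for all $\tau'\in\Tc$ with $|\tau'-\tau|\le1/n$,
\begin{align}
\|\hb(\tau')-\beta(\tau)\|&\lesssim\|U\|+\xi\delta^2\lesssim\delta,\label{eq:rate}\\
\|J_\tau(\hb(\tau')-\beta(\tau))+U\|&\lesssim\xi^{1/2}\delta^{3/2}.\label{eq:bah}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:growth}, $\xi\delta\to0$, so $\xi\delta^2\le\xi^{1/2}\delta^{3/2}\le\delta$. We use \eqref{eq:bern} with $\kappa=7mt$. Applied to the vectors $\psi_i(\beta)$, it gives $\|U\|\lesssim\delta$ outside an event of probability $5^me^{-\kappa}$.

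For fixed $b$, the vectors $W_i(b)=\psi_i(b)-\psi_i(\beta)-\mu(b)$ are centered and have norm at most $2\xi$. For a unit vector $u$, \eqref{eq:ident} gives
\begin{align*}
\E(u^\top W_i(b))^2&\le\E\big[(u^\top Z)^2\,|F(Z^\top b|X)-F(Z^\top\beta|X)|\big]\\
&\le M\min\{\bar f\xi\|b-\beta\|,1\}\lesssim\xi\|\mu(b)\| .
\end{align*}
Fix a set $I$ with $|I|\le m$, condition on the observations in $I$, and apply \eqref{eq:bern} to $W_i(b_I)$, $i\notin I$. The terms with $i\in I$ add at most $2m\xi/n\le2\xi\delta^2$. Outside an event of probability $5^me^{-\kappa}$ we obtain
\begin{equation}\label{eq:compress}
\|\Psi_n(b_I)-U-\mu(b_I)\|\lesssim\delta\,(\xi\|\mu(b_I)\|)^{1/2}+\xi\delta^2 .
\end{equation}
There are at most $(n+1)^m$ sets $I$. Since $t\ge\log n$, all the exceptional events together have probability at most $2\{5(n+1)\}^me^{-7mt}\le e^{-4t}$. We work on their complement.

Let $b=\hb(\tau')$. By Lemma~\ref{lem:exact}(i), $b$ is one of the $b_I$, and
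$\|\Psi_n(b,\tau)\|\le\|\Psi_n(b,\tau')\|+\xi/n\le2\xi\delta^2$. Thus \eqref{eq:compress} yields
\begin{equation}\label{eq:self}
\|\mu(b)+U\|\le C\delta\,(\xi\|\mu(b)\|)^{1/2}+C\xi\delta^2\le\tfrac12\|\mu(b)\|+C'\xi\delta^2 .
\end{equation}
Hence $\|\mu(b)\|\lesssim\|U\|+\xi\delta^2\lesssim\delta=o(1/\xi)$, and \eqref{eq:ident} gives \eqref{eq:rate}. Substituting $\|\mu(b)\|\lesssim\delta$ into the middle expression of \eqref{eq:self} gives $\|\mu(b)+U\|\lesssim\xi^{1/2}\delta^{3/2}$. By \eqref{eq:taylor}, replacing $\mu(b)$ with $J_\tau(b-\beta)$ costs at most $C\xi\delta^2$. This proves \eqref{eq:bah}.
\end{proof}

\subsection{Averaging over sub-samples}

Let $U_N(\tau):=N^{-1}\sum_{i=1}^N\psi_i(\beta(\tau),\tau)$.

\begin{theo}\label{th:abr}
For each $\tau\in\Tc$, with probability at least $1-2N^{-3}$,
\[
\|\bbar(\tau)-\beta(\tau)+J_\tau^{-1}U_N(\tau)\|\lesssim R_N .
\]
\end{theo}

\begin{proof}
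Let $U^s$ and $\Omega_s$ be the vector and the event of Lemma~\ref{lem:bah} for sub-sample $s$, with $t=\log N$. Put
\[
D_s:=J_\tau(\widehat\beta^s-\beta)+U^s=\big\{\mu(\widehat\beta^s)+U^s\big\}+\big\{J_\tau(\widehat\beta^s-\beta)-\mu(\widehat\beta^s)\big\}.
\]
It suffices to bound $S^{-1}\sum_sD_s$. Outside an event of probability $SN^{-4}\le N^{-3}$, this equals the average of the independent vectors $D_s\IF_{\Omega_s}$.

Consider their mean. The first term in braces has norm at most $2\xi$, and by Lemma~\ref{lem:exact}(ii) its mean has norm at most $m\xi/n$. To the second we apply \eqref{eq:taylor}, noting that $\|\widehat\beta^s-\beta\|\le1$ on $\Omega_s$. This gives
\[
\|\E[D_s\IF_{\Omega_s}]\|\lesssim\frac{m\xi}n+\frac{\xi}{N^4}+\xi\,\E\min\{\|\widehat\beta^s-\beta\|^2,1\}.
\]
By \eqref{eq:rate} with $t=\log n$, and since $\E\|U^s\|^2\le Mm/n$, the last expectation is at most a constant times $m/n+(m\xi\log n/n)^2+n^{-4}$. So the mean is bounded by a constant times the first term of $R_N$.

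By \eqref{eq:bah}, $\|D_s\IF_{\Omega_s}\|\lesssim\xi^{1/2}(m\log N/n)^{3/4}$. Apply \eqref{eq:hoef} with $\kappa=3\log N$. With probability at least $1-N^{-3}$, the average differs from its mean by at most a constant times
\[
\xi^{1/2}\Big(\frac{m\log N}n\Big)^{3/4}\Big(\frac{\log N}S\Big)^{1/2},
\]
which is the second term of $R_N$.
\end{proof}

\begin{remark}[Other minimizers]\label{rem:select}
The choice of minimizer was used only to write $\hb=b_I$ in Lemma~\ref{lem:bah}. If $Z_1,\dots,Z_n$ span $\R^m$, the minimizers form a compact convex set. At an extreme point, the set $H$ in the proof of Lemma~\ref{lem:exact} is a single point, because the loss is locally constant on $H$. So every extreme point is some $b_I$. The bounds \eqref{eq:rate} and \eqref{eq:bah} hold at these points and, by convexity of the norm, at every minimizer.

If the $Z_i$ do not span $\R^m$, they all lie in the span of fewer than $m$ of them. By (A1), $1/M\le\xi^2P(u^\top Z\ne0)$ for every unit vector $u$. Conditioning on the spanning subset bounds the probability of this case by $(n+1)^m\exp\{-(n-m)/(M\xi^2)\}$, which is at most $N^{-4}$ by \eqref{eq:growth}. Thus any measurable choice of minimizer at most doubles the exceptional probabilities.
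\end{remark}

\section{Proofs for Section~\ref{sec:theo}}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{th:lin}}

Apply Theorem~\ref{th:gen} with $m,\xi$ fixed and $c_m=0$. Condition \eqref{eq:growth} becomes $S=o(N/\log N)$, and the two further rate conditions are automatic. Since $(\log n)^2/n$ is bounded, \eqref{eq:gen1} gives \eqref{eq:lin1}. Moreover,
\[
\frac{S^{1/4}(\log N)^{5/4}}{N^{3/4}}=\Big(\frac SN\Big)^{1/4}\Big(\frac{(\log N)^{5/3}}{N^{2/3}}\Big)^{3/4}\le\frac SN+o(N^{-1/2}),
\]
so \eqref{eq:gen2} gives \eqref{eq:lin2}. \qed

\subsection{Proof of Theorem~\ref{th:gen}}

Condition \eqref{eq:growth} remains true with $N$ in place of $n$, so Lemma~\ref{lem:bah} applies to the whole sample. For each $\tau$, with probability at least $1-N^{-4}$,
\[
\|\bor(\tau)-\beta(\tau)+J_\tau^{-1}U_N(\tau)\|\lesssim\xi^{1/2}(m\log N/N)^{3/4}\le R_N .
\]
Combining this with Theorem~\ref{th:abr} and a union bound over at most $N^2$ levels proves \eqref{eq:gen1}.

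For \eqref{eq:gen2} we need two facts that do not involve the splitting of the data. Both are of a standard kind, and we include their proofs. Put $h=(r+1)/(G-1)$, so that $h\to0$.

\medskip
\noindent\textbf{Step 1: the projection.} For every bounded function $g$ on $\Tc$,
\begin{equation}\label{eq:spline}
\|\Pi_Kg\|_\infty\lesssim\max_k|g(\tau_k)|,\qquad\|\Pi_Kg-g\|_\infty\lesssim\omega(g,h).
\end{equation}
See \citet{H03} for general results of this type. We use the band matrix argument of \citet{D77}.

As a basis of the spline space take the translates $B=(B_j)$ of the uniform B-spline of degree $r$. They are nonnegative, sum to one on $\Tc$, and each is supported on $r+1$ consecutive knot intervals. After a knot interval is rescaled to $[0,1]$, the translates that do not vanish on it are always the same $r+1$ linearly independent polynomials. With $\nu=K/(G-1)\to\infty$,
\[
\Pi_Kg=B^\top A^{-1}\,\frac1\nu\sum_kB(\tau_k)g(\tau_k),\qquad A:=\frac1\nu\sum_kB(\tau_k)B(\tau_k)^\top .
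\]
Each knot interval contributes to $A$ a block that is a Riemann sum, of mesh $1/\nu$, for the positive definite Gram matrix of these polynomials. Each index occurs in at least one and at most $r+1$ blocks. Hence the eigenvalues of $A$ lie in an interval $[\lambda_1,\lambda_2]\subset(0,\infty)$ depending only on $r$.

In the series $A^{-1}=\lambda_2^{-1}\sum_{l\ge0}(\mathrm{Id}-A/\lambda_2)^l$, the $l$-th power has at most $2lr+1$ nonzero entries per row, each of size at most $(1-\lambda_1/\lambda_2)^l$. So the absolute row sums of $A^{-1}$ are bounded. Also $\nu^{-1}\sum_kB_j(\tau_k)\lesssim1$ for each $j$, and the first inequality in \eqref{eq:spline} follows. For the second, pick $\sigma_j\in\Tc$ in the support of $B_j$ and put $\widetilde g=\sum_jg(\sigma_j)B_j$. Then $\|g-\widetilde g\|_\infty\le\omega(g,h)$ and $\Pi_Kg-g=\Pi_K(g-\widetilde g)-(g-\widetilde g)$.

\medskip
\noindent\textbf{Step 2: the oracle process.} For any deterministic unit vector $u$, possibly depending on $N$,
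\begin{equation}\label{eq:modulus}
\omega\big(u^\top(\bor-\beta),h\big)=o_P(N^{-1/2}).
\end{equation}
We use a one-dimensional chaining argument. Put $a_\tau=J_\tau^{-1}u$ and $\ell(\tau)=a_\tau^\top U_N(\tau)$. Let $k_j=2^{2^j}$, and let $\Gamma_j=\Tc\cap(\tau_L+k_j^{-1}\mathbb Z)$. These grids are nested and $|\Gamma_j|\le k_j$. Let $\pi_j$ round down to $\Gamma_j$. Let $j_1$ be the first index with $k_{j_1}\ge N$, so that $k_{j_1}<N^2$. Let $j_0$ be the largest $j\le j_1$ with $k_j\le1/h$, so that $j_0\to\infty$.

Since $\mu(\beta(\tau),\sigma)=(\tau-\sigma)\E Z$ and $\xi^2=o(N)$, inequality \eqref{eq:ident} gives $\|\beta(\tau)-\beta(\pi_{j_1}\tau)\|\lesssim\xi/N$. Apply Lemma~\ref{lem:bah} to the whole sample at each point of $\Gamma_{j_1}$. With probability at least $1-N^{-2}$,
\begin{equation}\label{eq:linear}
\sup_{\tau\in\Tc}\big|u^\top(\bor(\tau)-\beta(\tau))+\ell(\pi_{j_1}\tau)\big|\lesssim\xi^{1/2}\Big(\frac{m\log N}N\Big)^{3/4}+\frac\xi N=o(N^{-1/2}).
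\end{equation}

Next take $\sigma,\sigma'\in\Tc$ and put $d=|\sigma-\sigma'|+c_m$. By (A3), $Q(x;\cdot)$ has derivative at most $1/f_{\min}$. By Lemma~\ref{lem:pop}, $|Z^\top\beta(\sigma)-Q(X;\sigma)|\lesssim c_m+\xi c_m^2\lesssim c_m$. Hence $|Z^\top(\beta(\sigma)-\beta(\sigma'))|\lesssim d$. It follows from (A2) that $\|J_\sigma-J_{\sigma'}\|\lesssim d$, and so $\|a_\sigma-a_{\sigma'}\|\lesssim d$. It also follows that, given $X$, the indicators $\IF\{Y\le Z^\top\beta(\sigma)\}$ and $\IF\{Y\le Z^\top\beta(\sigma')\}$ differ with probability at most $Cd$. Now $\ell(\sigma)-\ell(\sigma')$ is the average of the i.i.d.\ centered variables
\[
a_\sigma^\top\{\psi_i(\beta(\sigma),\sigma)-\psi_i(\beta(\sigma'),\sigma')\}+(a_\sigma-a_{\sigma'})^\top\psi_i(\beta(\sigma'),\sigma'),
\]
which by (A1) are bounded by $C\xi$ and have variance at most $Cd$.

Let $\Delta_j$ be the maximum of $|\ell(\sigma)-\ell(\sigma')|$ over $\sigma,\sigma'\in\Gamma_{j+1}$ with $|\sigma-\sigma'|\le1/k_j$. There are at most $k_j^4$ such pairs. Apply \eqref{eq:bern} in dimension one with $\kappa=5\log k_j$. Outside an event of probability $\sum_{j\ge j_0}5/k_j=o(1)$,
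\[
N^{1/2}\Delta_j\lesssim\{(k_j^{-1}+c_m)\log k_j\}^{1/2}+N^{-1/2}\xi\log k_j\qquad(j_0\le j\le j_1).
\]
Since $\log k_j$ doubles at each step and $\log k_{j_1}\le2\log N$,
\[
N^{1/2}\sum_{j=j_0}^{j_1}\Delta_j\lesssim\sum_{j\ge j_0}\Big(\frac{\log k_j}{k_j}\Big)^{1/2}+(c_m\log N)^{1/2}+\frac{\xi\log N}{N^{1/2}}=o(1),
\]
where we used $c_m=o(N^{-1/4})$ and $\xi^2(\log N)^3=o(N)$. If $|\tau-\tau'|\le h$, then $|\pi_{j_0}\tau-\pi_{j_0}\tau'|\le1/k_{j_0}$. Telescoping along the grids gives $|\ell(\pi_{j_1}\tau)-\ell(\pi_{j_1}\tau')|\le3\sum_{j=j_0}^{j_1}\Delta_j$. Together with \eqref{eq:linear}, this proves \eqref{eq:modulus}.

\medskip
\noindent\textbf{Step 3: conclusion.} We may assume $z\ne0$. By linearity of $\Pi_K$,
\begin{multline*}
z^\top(\widehat\beta-\bor)=\Pi_K\big[z^\top(\bbar-\bor)\big]+(\Pi_KQ_0-Q_0)\\
+(\Pi_K-\mathrm{Id})\big[z^\top\beta-Q_0\big]+(\Pi_K-\mathrm{Id})\big[z^\top(\bor-\beta)\big].
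\end{multline*}
Apply the first inequality in \eqref{eq:spline} to the first and third terms. In the third, Lemma~\ref{lem:pop} allows us to replace $\beta$ with $\gamma$ at a cost of $C\|z\|c_m^2=o(\|z\|N^{-1/2})$. The last term is $o_P(\|z\|N^{-1/2})$ uniformly on $\Tc$, by the second inequality in \eqref{eq:spline} and by \eqref{eq:modulus} with $u=z/\|z\|$. This proves \eqref{eq:gen2}. \qed

\end{document}
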